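# A COHORT MINIMUM PRINCIPLE FOR AGE-STRUCTURED CONTROL SYSTEMS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of an age-structured abstract parabolic equation, linear in the state, with a renewal birth law, pointwise control constraints and finitely many integral state constraints at each time. The control may act on the principal part of the operator, and no convexity or differentiability with respect to it is required. For costs of quadratic growth that are differentiable in the state, we prove that a local solution solves globally, along almost every cohort, a control problem without state constraints. This condition is strictly stronger than Pontryagin's principle. Under Slater's condition it is necessary and sufficient for global optimality in two cases. In the first, births are prescribed. In the second, the equation is homogeneous, the cost is linear in the state and the newborn have a fixed profile. In both cases every $L^1$ local solution is global. In the first there is also no duality gap, provided the value is finite.

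**Keywords.** Age-structured systems, state constraints, Pontryagin's principle, global optimality, duality

**AMS subject classifications.** 49K20, 49K27, 49N15, 92D25, 35K90

## 1. Introduction

The optimal control of populations structured by age has a long history. For models without diffusion, Pontryagin's principle was established in [7, 10]. Mixed constraints are treated in [15], and state constraints for particular problems in [11, 12]. With diffusion, first order conditions for nonlinear and nonlocal models were recently obtained in [5, 19].

Our starting point is the work of Bonnans and Gianatti [6], who study an abstract parabolic equation with age structure under integral state constraints. Their main result [6, Theorem 4.8] concerns prescribed births, a convex set of controls and data that are differentiable in the control. It states that a local solution satisfies a variational inequality for the derivative of the Hamiltonian. Since the control multiplies the state, the problem is not convex, and this inequality does not decide optimality.

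In this work we replace that inequality, for pointwise control constraints, by a *cohort principle*: almost every cohort globally minimizes its own Lagrangian. We obtain the following results.

- The cohort principle is necessary for local optimality, also under a controlled renewal law. Under a qualification condition it is equivalent to stationarity (Theorem 4.6).
- It implies Pontryagin's principle, with nonconvex control sets and the control in the principal part (Theorem 4.7). The converse is false.
- For prescribed births, which is the setting of [6, Theorem 4.8], and under Slater's condition, it is **necessary and sufficient for global optimality**. Every $L^1$ local solution is then global. The same holds with renewal for homogeneous equations with a cost linear in the state and a fixed birth profile (Theorem 5.1).
- For prescribed births, Slater's condition and a finite value imply that there is no duality gap, even when no optimal control exists (Theorem 5.2).

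Differentiability of the cost in the state is needed only for renewal and for Pontryagin's principle. The weights in the state constraints need only be square integrable. On the other hand, we do not cover the nonlinear equations of [5, 19], nor control constraints that tie different cohorts together, which [6] allows.

Two of our ideas come from earlier work. The first is to vary the control on thin strips of characteristics. It underlies the *variational maximum principle* for hyperbolic systems, due to Srochko [17]; see also [2], and [1] for a model with age. As far as we know, those results concern finite dimensional states without running state constraints. The second is that a continuum of agents removes nonconvexity [3, 4]. For constraints in a Banach space, Sagara [16] derives necessary and sufficient conditions over saturated measure spaces, a class that excludes Lebesgue measure. We use instead an approximate form of Lyapunov's theorem [18], in the manner of the diffuse perturbations of [8, 13]. The renewal law destroys the additivity on which such arguments rest, and there is no compactness across cohorts. We show that additivity survives to first order.

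Section 2 states the problem, and Section 3 studies the state equation cohort by cohort. Section 4 contains the cohort principle and Pontryagin's principle. Global optimality and duality are treated in Section 5. Section 6 gives an application and three examples that delimit the results. An appendix collects two facts on parabolic equations.

## 2. Optimal control problem

Let $(V,H,V^*)$ be a Gelfand triple of separable real Hilbert spaces. We allow $V=H$, and the embedding $V\subset H$ need not be compact. Fix $0<A<T<\infty$ and set $D:=[0,T]\times[0,A]$. Let $U$ be a separable metric space, and let $|v|$ be the distance from $v\in U$ to a fixed point. Given sets $U(t,a)\subset U$, we denote by $K$ the set of bounded Borel maps $u:D\to U$ with $u(t,a)\in U(t,a)$ on $D$.

Problem (P) consists in minimizing

$$J(u,y):=\int_D\ell(t,a,u,y)\,da\,dt+\int_0^Ah_0(y(T,a))\,da+\int_0^Th_1(y(t,A))\,dt \tag{1}$$

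over $u\in K$, subject to

$$\begin{cases}y_t+y_a+\mathcal A(t,a,u)y=f(t,a,u),\\ y(0,a)=y_0(a),\\ y(t,0)=y_1(t)+\int_0^A\mathcal C(t,a,u(t,a))\,y(t,a)\,da,\end{cases}\tag{2}$$

$$\int_0^A(\xi_i(a),y(t,a))_H\,da\le M_i,\qquad t\in[0,T],\quad i=1,\dots,r.\tag{3}$$

Here $\mathcal A(t,a,v)\in L(V,V^*)$, $\mathcal C(t,a,v)\in L(H)$, $y_0,\xi_i\in L^2(0,A;H)$ and $y_1\in L^2(0,T;H)$. We fix Borel representatives of all data. Births are *prescribed* when $\mathcal C=0$.

The following assumptions hold throughout, for some nonnegative $\phi\in L^2(D)$.

**(H1)** For $x\in V$ and $w\in H$, the maps $\mathcal A(t,a,v)x\in V^*$, $f(t,a,v)\in V^*$ and $\mathcal C(t,a,v)w\in H$ are Borel in $(t,a)$ and continuous in $v$. For every $R$ there are $C,\alpha,\lambda>0$ such that, whenever $|v|\le R$,
$$\|\mathcal A\|+\|\mathcal C\|\le C,\qquad\langle\mathcal Ax,x\rangle_V\ge\alpha\|x\|_V^2-\lambda\|x\|_H^2,\qquad\|f\|_{V^*}\le C\phi(t,a).$$

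**(H2)** The function $\ell:D\times U\times H\to\mathbb R$ is Borel in $(t,a)$ and continuous in $(v,y)$, and $h_0,h_1:H\to\mathbb R$ are continuous. For every $R$ there is $C$ such that, whenever $|v|\le R$,
$$|\ell|\le C(1+\phi^2+\|y\|_H^2),\qquad |h_0|+|h_1|\le C(1+\|y\|_H^2).$$

**(H3)** There are Borel maps $v_k:D\to U$, $k\ge1$, with $v_1$ bounded, such that $\{v_k(t,a)\}_k$ is a dense subset of $U(t,a)$ for every $(t,a)$.

Assumption (H3) holds if $U(t,a)$ is constant and nonempty. By Castaing's theorem [9], it also holds if $U$ is complete, $U(\cdot)$ is measurable with closed values and $K\ne\emptyset$. The next assumption is used only where stated.

**(H4)** The functions $\ell,h_0,h_1$ are $C^1$ in $y$. For every $R$ there is $C$ such that, whenever $|v|\le R$,
$$\|\ell_y\|_H\le C(1+\phi+\|y\|_H),\qquad\|h_0'\|_H+\|h_1'\|_H\le C(1+\|y\|_H).$$

From now on, $C$ denotes constants that depend only on the data and on a bound for the controls involved.

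## 3. Age-structured state system

Here we decompose the system into cohorts, solve it, and describe what happens when controls are exchanged between cohorts.

### 3.1. Cohorts and state space

The *cohort* $s\in\Sigma:=[-A,T]$ is the segment $t-a=s$ of $D$. It is present during
$$I_s=[t_s^-,t_s^+]:=[\max(s,0),\min(s+A,T)].$$
For a function $g$ on $D$ we write $g^s(t):=g(t,t-s)$, and likewise $\mathcal A^s(t,v):=\mathcal A(t,t-s,v)$, and so on. Thus $\int_Dg=\int_\Sigma\int_{I_s}g^s\,dt\,ds$. Let $K_s$ be the set of bounded Borel maps $\omega:I_s\to U$ with $\omega(t)\in U(t,t-s)$.

On $W(I_s):=\{z\in L^2(I_s;V):\dot z\in L^2(I_s;V^*)\}\subset C(I_s;H)$ we use the norm
$$\|z\|_s^2:=\|z\|_\infty^2+\|z\|^2_{L^2(I_s;V)}+\|\dot z\|^2_{L^2(I_s;V^*)},\qquad\|z\|_\infty:=\max_{I_s}\|z\|_H .$$

**Definition 3.1.** The space $\mathcal Y$ consists of the Borel maps $y:D\to H$ such that $y^s$ is continuous and belongs to $W(I_s)$ for a.a. $s$, and
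$$\|y\|_{\mathcal Y}^2:=\int_\Sigma\|y^s\|_s^2\,ds<\infty.$$
Maps that agree on almost every cohort are identified. We define $y_t+y_a\in L^2(D;V^*)$ by $(y_t+y_a)^s=\dot y^s$.

This is a subspace of the space $W(D)$ of [6]. The maximum is included in the norm because cohorts near the corners $(0,A)$ and $(T,0)$ are arbitrarily short.

We write $(\cdot,\cdot)_\Sigma$ for the scalar product of $L^2(\Sigma;H)$. For $y\in\mathcal Y$ and $u\in K$, define elements of this space by $\gamma y(s):=y^s(t_s^-)$ and
$$b_0(s):=\begin{cases}y_0(-s),&s\le0,\\y_1(s),&s>0,\end{cases}\qquad
\mathcal B_uy(t):=\begin{cases}0,&t\le0,\\\int_{t-A}^t\mathcal C^s(t,u^s(t))\,y^s(t)\,ds,&t>0.\end{cases}$$
Then (2) reads
$$y_t+y_a+\mathcal A(u)y=f(u),\qquad\gamma y=b_0+\mathcal B_uy,\tag{4}$$
and (H1) gives
$$\|\mathcal B_uy(t)\|_H\le C\int_{-A}^t\|y^s\|_s\,ds.\tag{5}$$
Let $\Xi y(t)\in\mathbb R^r$ be the vector of left-hand sides of (3). Then $(\Xi y)_i(t)=\int_\Sigma k_i(t,s)\,ds$, where $k_i(t,s):=(\xi_i(t-s),y^s(t))_H$ if $t\in I_s$, and $k_i(t,s):=0$ otherwise.

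**Lemma 3.2.** *For $y\in\mathcal Y$, the map $t\mapsto k_i(t,\cdot)$ is continuous from $[0,T]$ to $L^1(\Sigma)$. The operator $\Xi:\mathcal Y\to C([0,T])^r$ is bounded.*

*Proof.* Extend $\xi_i$ by zero to $\mathbb R$, and extend $y^s$ continuously to $[0,T]$ by constants. Then $k_i(t,s)=(\xi_i(t-s),y^s(t))_H$ for all $t$. Both factors, as functions of $s$, depend continuously on $t$ in $L^2(\Sigma;H)$. For the first this is the continuity of translations, and for the second it follows by dominated convergence. The Cauchy–Schwarz inequality gives both claims. ∎

### 3.2. Existence and uniqueness of solution

**Lemma 3.3.** *Let $u\in K$, $g\in L^2(D;V^*)$ and $b\in L^2(\Sigma;H)$. There is a unique $y\in\mathcal Y$ with $y_t+y_a+\mathcal A(u)y=g$ and $\gamma y=b$. For a.a. $s$,*
$$\|y^s\|_s\le C\big(\|b(s)\|_H+\|g^s\|_{L^2(I_s;V^*)}\big).\tag{6}$$

*Proof.* Proposition A.1 applies on almost every cohort, so only joint measurability has to be checked. Take $\tau=t-t_s^-\in[0,A]$ as time variable. For $\tau>|I_s|$, use the duality map of $V$ as operator and zero as source. Proposition A.1, applied in the triple $L^2(\Sigma;V)\subset L^2(\Sigma;H)\subset L^2(\Sigma;V^*)$, gives a solution that is measurable in $(\tau,s)$. Write the equation in integrated form and apply Fubini's theorem. This shows that the cohort equation holds for a.a. $s$, and provides a Borel representative that is continuous along these cohorts. ∎

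We denote this solution by $Y[u,b]$ when $g=f(u)$, and by $E_ub$ when $g=0$. Set $N_u:=\mathcal B_uE_u$.

**Proposition 3.4.** *The operator $I-N_u$ is invertible in $L^2(\Sigma;H)$ and in $L^\infty(\Sigma;H)$, with inverses of norm at most $C$. For $g\in L^2(D;V^*)$ and $e\in L^2(\Sigma;H)$, the system*
$$z_t+z_a+\mathcal A(u)z=g,\qquad\gamma z-\mathcal B_uz=e\tag{7}$$
*has a unique solution $z\in\mathcal Y$, and $\|z\|_{\mathcal Y}\le C(\|g\|+\|e\|)$.*

*Proof.* By (5) and (6), $\|N_ub(t)\|_H\le C\int_{-A}^t\|b(s)\|_H\,ds$. By induction,
$$\|N_u^kb\|_{L^\infty}\le C^k\frac{(T+A)^{k-1}}{(k-1)!}\,\|b\|_{L^1},\qquad k\ge1,$$
so the Neumann series converges in both spaces. Let $z_g$ be given by Lemma 3.3 with $b=0$. Then $z$ solves (7) if and only if $z=z_g+E_ub$ with $(I-N_u)b=e+\mathcal B_uz_g$. ∎

In particular, (4) has a unique solution $y_u$. We set
$$b_u:=\gamma y_u,\qquad F(u):=J(u,y_u),\qquad G(u):=\Xi y_u-M.$$
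A control $u\in K$ is *feasible* if $G(u)\le0$. Inequalities in $C([0,T])^r$ are understood for all components and all times.

Define the weight
$$m(s):=1+\|b_0(s)\|_H+\|\phi^s\|_{L^2(I_s)},$$
which belongs to $L^2(\Sigma)$. By (5), $\|b_u(s)\|_H\le Cm(s)$. Hence (6) gives
$$\|Y[u,b_{u'}]^s\|_s\le Cm(s)\qquad\text{for }u,u'\in K\text{ and a.a. }s.\tag{8}$$

The cost also splits into cohorts. Let $h^s:=h_1$ for $s<T-A$ and $h^s:=h_0$ otherwise. For $\omega\in K_s$ and $z\in C(I_s;H)$, put
$$j_s(\omega,z):=\int_{I_s}\ell^s(t,\omega(t),z(t))\,dt+h^s(z(t_s^+)).$$
Then $J(u,y)=\int_\Sigma j_s(u^s,y^s)\,ds$, and the integrand is integrable by (H2). Under (H4), dominated convergence shows that $j_s(\omega,\cdot)$ is Fréchet differentiable on $C(I_s;H)$ for a.a. $s$, with
$$\|Dj_s(\omega,z)\|\le C\,(m(s)+\|z\|_\infty).\tag{9}$$
In that case $J_y(u,y)z:=\int_\Sigma Dj_s(u^s,y^s)z^s\,ds$ is a bounded linear form on $\mathcal Y$.

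### 3.3. Exchange of cohorts

Let $(S_j)$ be a finite Borel partition of $\Sigma$ and let $u_j\in K$. The control equal to $u_j(t,a)$ when $t-a\in S_j$ belongs to $K$. We say that it is obtained by *pasting*.

We shall use the following fact. If $\vartheta_n\to0$ weakly-$*$ in $L^\infty(I)$, where $I$ is a bounded interval, and $X$ is a Banach space, then
$$\Big\|\int_I\vartheta_n\Phi\Big\|_X\to0\quad\text{uniformly for }\Phi\text{ in compact subsets of }L^1(I;X).\tag{10}$$
Indeed, these operators are uniformly bounded and tend to zero on simple functions.

Let $u_0,\dots,u_k\in K$, and let $\theta_j\ge0$ have sum one. Cut $\Sigma$ into $n$ equal intervals, and cut each of them into subintervals of relative lengths $\theta_0,\dots,\theta_k$. Let $\chi_{n,j}$ be the indicator of the union of the subintervals of index $j$, so that $\chi_{n,j}\to\theta_j$ weakly-$*$. We call the corresponding pasted controls $u^{(n)}$ the *mixtures* of the $u_j$ with weights $\theta_j$.

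**Lemma 3.5.** *For $b\in L^2(\Sigma;H)$, define*
$$\Psi_b(u):=\big(J(u,Y[u,b]),\ \Xi Y[u,b],\ \mathcal B_uY[u,b]\big)\in\mathbb R\times C([0,T])^r\times L^2(\Sigma;H).$$
*Then $\Psi_b(u^{(n)})\to\sum_j\theta_j\Psi_b(u_j)$ in norm.*

*Proof.* Since $b$ is fixed, $Y[u^{(n)},b]^s=Y[u_j,b]^s$ where $\chi_{n,j}(s)=1$. So each component of $\Psi_b(u^{(n)})$ has the form $\sum_j\int_\Sigma\chi_{n,j}\Phi_j\,ds$, where $\Phi_j$ is the integrand corresponding to $u_j$.

For the first component, $\Phi_j\in L^1(\Sigma)$ and (10) applies. For the second, the integrands indexed by $t\in[0,T]$ form a compact subset of $L^1(\Sigma)$ by Lemma 3.2, so (10) gives uniform convergence in $t$. For the third, (10) gives convergence in $H$ for each $t$, and (5) gives a uniform bound. Convergence in $L^2(\Sigma;H)$ follows. ∎

**Lemma 3.6.** *There is a countable set $K^0\subset K$ with the following property. For every $s\in(-A,T)$ and $\omega\in K_s$, there is a uniformly bounded sequence $u_n\in K^0$ such that $u_n^s\to\omega$ a.e. in $I_s$.*

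*Proof.* For integers $k\ge1$ and $R\ge\sup|v_1|$, let $v_{k,R}:=v_k$ where $|v_k|\le R$, and $v_{k,R}:=v_1$ elsewhere. Let $K^0$ consist of the controls $v_{k(t),R}(t,a)$, where $k(\cdot)$ is an integer-valued step function with finitely many jumps, all at rational points.

Given $\omega$, take $R\ge1+\sup|\omega|$ and $\varepsilon\in(0,1)$. Let $k_\varepsilon(t)$ be the first $k$ such that $\operatorname{dist}(v_k^s(t),\omega(t))<\varepsilon$. For this index, $v_{k,R}^s(t)=v_k^s(t)$. The Borel function $k_\varepsilon$ agrees with one of the above step functions outside a set of measure less than $\varepsilon$. This gives convergence in measure, and a.e. convergence along a subsequence. ∎

## 4. Optimality conditions

In this section $\bar u$ is a feasible control, $\bar y:=y_{\bar u}$ and $\bar b:=b_{\bar u}$. We assume that **either $\mathcal C=0$ or (H4) holds**.

### 4.1. Preliminary results

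For $u\in K$, let $S(u)$ be the set of those $s$ for which $u^s\neq\bar u^s$ on a subset of $I_s$ of positive measure. We measure the size of a perturbation by
$$d(u):=\int_{S(u)}m(s)\,ds\ \ge\ |S(u)|.$$

**Definition 4.1.** The control $\bar u$ is a *local solution* if for every $R$ there is $\varepsilon>0$ such that $F(u)\ge F(\bar u)$ for all feasible $u$ with $|u|\le R$ and $d(u)\le\varepsilon$. It is *stationary* if for every $R$ and $\eta>0$ there is $\varepsilon>0$ such that $F(u)\ge F(\bar u)-\eta\,d(u)$ for all such $u$.

The set $\{u\ne\bar u\}$ has measure at most $A\,d(u)$. Hence a local solution for an $L^p$ distance, $1\le p<\infty$, is a local solution in this sense.

For $u\in K$, define
$$\tilde y_u:=Y[u,\bar b],\qquad e_u:=\mathcal B_u\tilde y_u-\mathcal B_{\bar u}\bar y,\qquad z_u:=E_{\bar u}(I-N_{\bar u})^{-1}e_u .$$
Thus $\tilde y_u$ is the state with frozen births, $e_u$ is the resulting excess of births, and $z_u$ describes its descendants under $\bar u$. Set
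$$\delta F(u):=J(u,\tilde y_u)-F(\bar u)+J_y(\bar u,\bar y)z_u,\qquad\delta G(u):=\Xi(\tilde y_u-\bar y+z_u).\tag{11}$$
If $\mathcal C=0$, then $z_u=0$ and the term with $J_y$ is omitted. In all cases $(\delta F(u),\delta G(u))$ is a continuous affine function of $\Psi_{\bar b}(u)$, and it vanishes at $u=\bar u$.

**Lemma 4.2.** *Let $R>0$. As $d(u)\to0$ with $|u|\le R$,*
$$F(u)-F(\bar u)=\delta F(u)+o(d(u)),\qquad G(u)-G(\bar u)=\delta G(u)+o(d(u))\ \text{ in }C([0,T])^r.$$

*Proof.* If $\mathcal C=0$, then $\tilde y_u=y_u$ and both remainders vanish. Assume (H4), and write $S=S(u)$ and $d=d(u)$.

Only the cohorts in $S$ contribute to $e_u$, so (8) gives $\|e_u\|_{L^\infty}\le Cd$. Put $\Delta:=b_u-\bar b$ and $w:=E_u\Delta$, so that $y_u=\tilde y_u+w$. Subtracting the birth laws of $u$ and $\bar u$ gives $(I-N_u)\Delta=e_u$. By Proposition 3.4 and (6),
$$\|\Delta\|_{L^\infty}\le Cd,\qquad\|w^s\|_s\le Cd\quad\text{for a.a. }s.$$
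The functions $E_u\Delta$ and $E_{\bar u}\Delta$ agree on almost every cohort outside $S$. Therefore
$$\|(E_u-E_{\bar u})\Delta\|_{\mathcal Y}\le C|S|^{1/2}d,\qquad\|(N_u-N_{\bar u})\Delta\|_{L^\infty}\le C|S|\,d.$$
Since
$$w-z_u=(E_u-E_{\bar u})\Delta+E_{\bar u}(I-N_{\bar u})^{-1}(N_u-N_{\bar u})\Delta,$$
we obtain $\|w-z_u\|_{\mathcal Y}\le Cd^{3/2}$. The remainder for $G$ is $\Xi(w-z_u)$, which proves the second expansion.

The remainder for $F$ is $J_y(\bar u,\bar y)(w-z_u)+\int_\Sigma q(s)\,ds$, where
$$q(s):=j_s(u^s,\tilde y_u^s+w^s)-j_s(u^s,\tilde y_u^s)-Dj_s(\bar u^s,\bar y^s)w^s .$$
By (8) and (9), $|q(s)|\le Cm(s)\,d$. Hence $\int_S|q|\le Cd^2$. For a.a. $s\notin S$, the number $q(s)$ is the Taylor remainder of $j_s(\bar u^s,\cdot)$ at $\bar y^s$ for the increment $w^s$. So, along any sequence with $0<d\to0$, the functions $\mathbf 1_{\Sigma\setminus S}\,q/d$ tend to zero a.e. They are dominated by $Cm$, and their integrals tend to zero. ∎

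Let $\mathcal M_+$ be the set of $r$-tuples of finite nonnegative Borel measures on $[0,T]$. We write $\langle\mu,g\rangle:=\sum_i\int g_i\,d\mu_i$.

**Lemma 4.3.** *Let $Z\subset\mathbb R\times C([0,T])^r$ be nonempty and convex, and suppose that it contains no $(c,g)$ with $c<0$ and $g<0$. Then there is $(\beta,\mu)\in\{0,1\}\times\mathcal M_+$, not zero, such that $\beta c+\langle\mu,g\rangle\ge0$ on $Z$.*

*Proof.* Separate $Z$ from the open convex cone $\{c<0,\ g<0\}$. The separating functional is nonpositive on this cone and nonnegative on $Z$. Represent it by Riesz's theorem and normalize. ∎

### 4.2. The cohort principle

Let $(\beta,\mu)\in\{0,1\}\times\mathcal M_+$. Under (H4), the *costate* is the unique pair $(p,\psi)\in L^2(D;V)\times L^2(\Sigma;H)$ such that, for all $z\in\mathcal Y$,
$$\int_D\langle z_t+z_a+\mathcal A(\bar u)z,p\rangle_V+(\psi,\gamma z-\mathcal B_{\bar u}z)_\Sigma=\beta J_y(\bar u,\bar y)z+\langle\mu,\Xi z\rangle.\tag{12}$$
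It exists and is unique because, by Proposition 3.4, the right-hand side is a bounded linear form of the data $(g,e)$ in (7). For $\mathcal C=0$, equation (12) is the costate equation obtained from [6, (104)]. For $t>0$, the vector $\psi(t)$ is the price of a birth at time $t$.

The Lagrangian of the cohort $s$ is
$$L_s(\omega,z):=\beta j_s(\omega,z)+\sum_i\int_{I_s}(\xi_i(t-s),z(t))_H\,d\mu_i(t)+\int_{I_s}\big(\psi(t),\mathcal C^s(t,\omega(t))z(t)\big)_H\,dt.$$
For $\omega\in K_s$ we set $\Lambda_s(\omega):=L_s(\omega,x)$, where $x$ solves
$$\dot x+\mathcal A^s(t,\omega)x=f^s(t,\omega),\qquad x(t_s^-)=\bar b(s).\tag{13}$$
If $\mathcal C=0$, the last term of $L_s$ is absent and $\bar b=b_0$. Then $\Lambda_s$ depends neither on $\bar u$ nor on a costate.

By Tonelli's theorem, $\int_{I_s}\|\xi_i(t-s)\|_H\,d\mu_i(t)<\infty$ for a.a. $s$. We consider only those $s\in(-A,T)$ for which these integrals and $m(s)$ are finite. Fubini's theorem gives
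$$\int_\Sigma L_s(u^s,y^s)\,ds=\beta J(u,y)+\langle\mu,\Xi y\rangle+(\psi,\mathcal B_uy)_\Sigma\qquad(u\in K,\ y\in\mathcal Y).\tag{14}$$
In the same way, (12) can be written as
$$\int_D\langle z_t+z_a+\mathcal A(\bar u)z,p\rangle_V+(\psi,\gamma z)_\Sigma=\int_\Sigma DL_s(\bar u^s,\bar y^s)z^s\,ds,\tag{15}$$
where $DL_s$ is the derivative in the second argument.

**Lemma 4.4.** *For a.a. $s$, we have $\inf_{K_s}\Lambda_s=\inf_{u\in K^0}\Lambda_s(u^s)$. Moreover, for every $u\in K$,*
$$\beta\,\delta F(u)+\langle\mu,\delta G(u)\rangle=\int_\Sigma\big[\Lambda_s(u^s)-\Lambda_s(\bar u^s)\big]\,ds.\tag{16}$$

*Proof.* Let $\omega_n\to\omega$ a.e., with a uniform bound, and let $x_n$ and $x$ be the solutions of (13). The difference $x_n-x$ solves the equation with operator $\mathcal A^s(\omega_n)$, zero initial value and source
$$f^s(\omega_n)-f^s(\omega)-(\mathcal A^s(\omega_n)-\mathcal A^s(\omega))x.$$
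This source tends to zero in $L^2(I_s;V^*)$ by (H1) and dominated convergence. Hence $x_n\to x$ in $C(I_s;H)$. By (H1) and (H2), $\Lambda_s(\omega_n)\to\Lambda_s(\omega)$. The first claim now follows from Lemma 3.6.

By (14), the right-hand side of (16) equals
$$\beta\,[J(u,\tilde y_u)-F(\bar u)]+\langle\mu,\Xi(\tilde y_u-\bar y)\rangle+(\psi,e_u)_\Sigma.$$
The function $z_u$ solves (7) for the control $\bar u$, with $g=0$ and $e=e_u$. So (12) gives $(\psi,e_u)_\Sigma=\beta J_y(\bar u,\bar y)z_u+\langle\mu,\Xi z_u\rangle$. These terms are absent if $\mathcal C=0$. Comparison with (11) proves (16). ∎

**Definition 4.5.** A nonzero pair $(\beta,\mu)\in\{0,1\}\times\mathcal M_+$ is a *cohort multiplier* for $\bar u$ if $\langle\mu,G(\bar u)\rangle=0$ and, for a.a. $s\in\Sigma$,
$$\Lambda_s(\bar u^s)\le\Lambda_s(\omega)\qquad\text{for all }\omega\in K_s.\tag{17}$$

**Theorem 4.6 (Cohort principle).** *Assume (H1)–(H3), and either $\mathcal C=0$ or (H4). Let $\bar u$ be feasible.*

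1. *If $\bar u$ is stationary, and in particular if it is a local solution, then it has a cohort multiplier.*
2. *If $\bar u$ has a cohort multiplier with $\beta=1$, then it is stationary.*
3. *If $G(\bar u)+\delta G(u)<0$ for some $u\in K$, then every cohort multiplier has $\beta=1$. In this case $\bar u$ is stationary if and only if it has a cohort multiplier.*

*Proof.* (1) Let $Z$ be the convex hull of $\{(\delta F(u),G(\bar u)+\delta G(u)):u\in K\}$. We claim that Lemma 4.3 applies to $Z$. Otherwise there are $u_1,\dots,u_k\in K$, weights $\theta_j\geq0$ with sum one, and $\eta>0$ such that
$$\sum_j\theta_j\,\delta F(u_j)\le-3\eta,\qquad G(\bar u)+\sum_j\theta_j\,\delta G(u_j)\le-3\eta.$$
For $\rho\in(0,1)$, consider the mixtures $u^{(n)}$ of $\bar u,u_1,\dots,u_k$ with weights $1-\rho,\rho\theta_1,\dots,\rho\theta_k$. They satisfy
$$d(u^{(n)})\le\int_\Sigma(1-\chi_{n,0})\,m\,ds\to\rho\|m\|_{L^1}.$$
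By Lemma 3.5 and $G(\bar u)\le0$, one of these mixtures, say $u_\rho$, satisfies
$$d(u_\rho)\le2\rho\|m\|_{L^1},\qquad\delta F(u_\rho)\le-2\rho\eta,\qquad G(\bar u)+\delta G(u_\rho)\le-2\rho\eta.$$
The controls $u_\rho$ are uniformly bounded. By Lemma 4.2, for small $\rho$ we have $G(u_\rho)\le-\rho\eta$ and $F(u_\rho)\le F(\bar u)-\rho\eta$. But stationarity, with the constant $\eta/(4\|m\|_{L^1})$, gives $F(u_\rho)\ge F(\bar u)-\rho\eta/2$ for small $\rho$. This contradiction proves the claim.

We obtain $(\beta,\mu)\neq0$ such that
$$\beta\,\delta F(u)+\langle\mu,G(\bar u)+\delta G(u)\rangle\ge0\qquad\text{for all }u\in K.$$
Taking $u=\bar u$ and using $G(\bar u)\le0$ gives $\langle\mu,G(\bar u)\rangle=0$. So the integral in (16) is nonnegative for every $u\in K$. Apply this to the control equal to $u$ on an arbitrary Borel set of cohorts and to $\bar u$ elsewhere. It follows that $\Lambda_s(u^s)\ge\Lambda_s(\bar u^s)$ for a.a. $s$. The exceptional set can be chosen the same for all $u\in K^0$, and Lemma 4.4 gives (17).

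(2) If $u$ is feasible, then $\langle\mu,G(u)-G(\bar u)\rangle\le0$. By Lemma 4.2, (16) and (17), for $|u|\le R$,
$$F(u)-F(\bar u)\ge\delta F(u)+\langle\mu,\delta G(u)\rangle+o(d(u))\ge o(d(u)).$$

(3) If $\beta=0$, then $\mu\ne0$, and hence $\langle\mu,\delta G(u)\rangle=\langle\mu,G(\bar u)+\delta G(u)\rangle<0$. This contradicts (16) and (17). ∎

### 4.3. Pontryagin's principle

Under (H4), define the *Hamiltonian* along $(\bar y,p,\psi)$ by
$$\mathcal H(t,a,v):=\beta\ell(t,a,v,\bar y)+\langle f(t,a,v)-\mathcal A(t,a,v)\bar y,p\rangle_V+(\psi(t),\mathcal C(t,a,v)\bar y)_H,$$
where $\bar y$ and $p$ are evaluated at $(t,a)$.

**Theorem 4.7.** *Assume (H1)–(H4), and let $(\beta,\mu)$ be a cohort multiplier for $\bar u$. Then*
$$\mathcal H(t,a,\bar u(t,a))=\min_{v\in U(t,a)}\mathcal H(t,a,v)\qquad\text{for a.a. }(t,a)\in D.\tag{18}$$

*Proof.* Fix $u\in K$. Let $z\in\mathcal Y$ solve $z_t+z_a+\mathcal A(\bar u)z=g$ and $\gamma z=0$, where
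$$g:=f(u)-f(\bar u)-(\mathcal A(u)-\mathcal A(\bar u))\bar y.$$
Fix a cohort $s$ for which (17) holds and on which the equations for $\bar y$ and $z$ are satisfied. For $\rho\in[0,1]$, set $\mathcal A_\rho:=(1-\rho)\mathcal A^s(\bar u^s)+\rho\mathcal A^s(u^s)$, and define $f_\rho$ in the same way. Let $x_\rho$ solve $\dot x+\mathcal A_\rho x=f_\rho$ with $x(t_s^-)=\bar b(s)$, and put
$$g_\rho:=f_1-f_0-(\mathcal A_1-\mathcal A_0)x_\rho.$$
Note that $x_0=\bar y^s$ and $g_0=g^s$.

Choose indicator functions $\chi_n$ that tend to $\rho$ weakly-$*$ in $L^\infty(I_s)$. Let $\omega_n:=u^s$ where $\chi_n=1$ and $\omega_n:=\bar u^s$ elsewhere, and let $x^n$ be the corresponding solution of (13). Then
$$\tfrac{d}{dt}(x^n-x_\rho)+\mathcal A^s(\omega_n)(x^n-x_\rho)=(\chi_n-\rho)g_\rho.$$
By Lemma A.2, $x^n\to x_\rho$ in $C(I_s;H)$. By (9), $L_s(\omega_n,x^n)-L_s(\omega_n,x_\rho)\to0$. The terms of $L_s$ that depend on the control are Lebesgue integrals, so we can pass to the limit in (17):
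$$(1-\rho)L_s(\bar u^s,x_\rho)+\rho L_s(u^s,x_\rho)\ge L_s(\bar u^s,\bar y^s).\tag{19}$$

The difference $x_\rho-x_0$ solves the equation with operator $\mathcal A_0$, zero initial value and source $\rho g_\rho$. Let $\rho\downarrow0$. Proposition A.1 gives first $x_\rho\to x_0$ in $W(I_s)$, then $g_\rho\to g_0$ in $L^2(I_s;V^*)$, and finally $(x_\rho-x_0)/\rho\to z^s$ in $C(I_s;H)$. Hence (19) yields
$$L_s(u^s,\bar y^s)-L_s(\bar u^s,\bar y^s)+DL_s(\bar u^s,\bar y^s)z^s\ge0.$$
We integrate over $\Sigma$. By (15), the last term contributes $\int_D\langle g,p\rangle_V$. Therefore
$$\int_D\big[\mathcal H(t,a,u(t,a))-\mathcal H(t,a,\bar u(t,a))\big]\,da\,dt\ge0.$$
Take $u$ equal to $v_k$ on an arbitrary Borel subset of $\{|v_k|\le R\}$, and equal to $\bar u$ elsewhere. This gives $\mathcal H(t,a,v_k(t,a))\ge\mathcal H(t,a,\bar u(t,a))$ a.e., for every $k$. Since $\mathcal H$ is continuous in $v$, (18) follows from (H3). ∎

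**Remark 4.8.** A local solution in $L^\infty$, as considered in [6], is a global solution once $U(t,a)$ is intersected with a small open ball of fixed radius around $\bar u(t,a)$. These sets satisfy (H3): replace $v_k$ by $\bar u$ where it leaves the ball. So (17) and (18) hold for the smaller sets. If $U(t,a)$ is convex and the data are differentiable in $v$, differentiating (18) gives the variational inequality of [6, Theorem 4.8]. The operator term of the Hamiltonian is printed there with a plus sign; the Lagrangian [6, (103)] gives the sign used here.

That theorem also covers convex control sets that are not defined pointwise. For such sets (17) may fail (Example 6.1). Its hypothesis on the relative interior of the cone [6, (100)] can nevertheless always be dropped, because that cone contains all nonnegative functions and so has interior points.

## 5. Global optimality and duality

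We now show that the cohort principle characterizes global solutions in two situations.

**(S1)** Births are prescribed: $\mathcal C=0$.

**(S2)** We have $f=0$, and $\ell,h_0,h_1$ are linear in $y$. Moreover, there is $\zeta:(0,T)\to H$ such that, for every $u\in K$, $y_u(t,0)$ is a positive multiple of $\zeta(t)$ for a.a. $t$.

Under (S2), assumption (H4) follows from (H2). Neither case involves convexity in the control. We use Slater's condition:
$$G(u^\circ)<0\quad\text{for some }u^\circ\in K.\tag{20}$$

**Theorem 5.1.** *Assume (H1)–(H3), (20), and either (S1) or (S2). For a feasible control $\bar u$, the following are equivalent.*

1. *$\bar u$ is a global solution of (P).*
2. *$\bar u$ is a local solution.*
3. *$\bar u$ is stationary.*
4. *$\bar u$ has a cohort multiplier with $\beta=1$.*

*In particular, every local solution in $L^1$ is a global solution.*

*Proof.* Clearly (1) implies (2), and (2) implies (3). Let $(\beta,\mu)$ be any cohort multiplier. We claim that for every $u\in K$ there is a measurable $\kappa>0$ such that
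$$\beta\,[F(u)-F(\bar u)]+\langle\mu,G(u)\rangle=\int_\Sigma\kappa(s)\big[\Lambda_s(u^s)-\Lambda_s(\bar u^s)\big]\,ds\ \ge0.\tag{21}$$
Under (S1), this is (16), with $\kappa=1$.

Assume (S2). Let $S\subset\Sigma$ be a Borel set and take $z=\mathbf 1_S(t-a)\,\bar y$ in (15). Since $f=0$ and $L_s$ is linear in its second argument, we get
$$\int_S(\psi(s),\bar b(s))_H\,ds=\int_S\Lambda_s(\bar u^s)\,ds.$$
Hence $(\psi(s),\bar b(s))_H=\Lambda_s(\bar u^s)$ for a.a. $s$.

By (S2), $b_u=\kappa\bar b$ with $\kappa>0$ measurable and $\kappa=1$ for $s<0$. By linearity, $y_u^s=\kappa(s)\tilde y_u^s$. Therefore
$$L_s(u^s,y_u^s)=\kappa(s)\Lambda_s(u^s),\qquad(\psi(s),b_u(s))_H=\kappa(s)\Lambda_s(\bar u^s).$$
Since $\mathcal B_uy_u=b_u-b_0$, formula (14) gives
$$\beta F(u)+\langle\mu,\Xi y_u\rangle=(\psi,b_0)_\Sigma+\int_\Sigma\kappa(s)\big[\Lambda_s(u^s)-\Lambda_s(\bar u^s)\big]\,ds.$$
Subtracting the same identity for $\bar u$, and using $\langle\mu,G(\bar u)\rangle=0$, proves (21).

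If (3) holds, Theorem 4.6 provides a cohort multiplier. Taking $u=u^\circ$ in (21) excludes $\beta=0$, so (4) holds. If (4) holds, (21) gives $F(u)-F(\bar u)\ge-\langle\mu,G(u)\rangle\ge0$ for every feasible $u$, which is (1). ∎

When births are prescribed, the value $\operatorname{val}(P)$ can be computed from the cohort problems, whether or not it is attained. For $\mu\in\mathcal M_+$ and $\beta=1$, set
$$W_\mu(s):=\inf_{\omega\in K_s}\Lambda_s(\omega),\qquad\mathcal D(\mu):=\int_\Sigma W_\mu(s)\,ds-\sum_iM_i\,\mu_i([0,T]).$$
By Lemma 4.4, $W_\mu$ is measurable. It lies below the integrable function $s\mapsto\Lambda_s(v_1^s)$, so $\mathcal D(\mu)$ is well defined in $[-\infty,\infty)$.

**Theorem 5.2.** *Assume (H1)–(H3), (S1), (20) and $\operatorname{val}(P)>-\infty$. Then*
$$\operatorname{val}(P)=\max_{\mu\in\mathcal M_+}\mathcal D(\mu).$$
*If $\mu$ attains the maximum, then every feasible $u$ satisfies*
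$$F(u)-\operatorname{val}(P)=\int_\Sigma\big[\Lambda_s(u^s)-W_\mu(s)\big]\,ds-\langle\mu,G(u)\rangle.\tag{22}$$

*Proof.* By (14), for $u\in K$,
$$F(u)+\langle\mu,G(u)\rangle=\int_\Sigma\Lambda_s(u^s)\,ds-\sum_iM_i\,\mu_i([0,T]).\tag{23}$$
Enumerate $K^0=\{u_1,u_2,\dots\}$. For each $n$, pasting gives $u\in K$ with $\Lambda_s(u^s)=\min_{k\le n}\Lambda_s(u_k^s)$ a.e. These minima decrease to $W_\mu$. By monotone convergence,
$$\mathcal D(\mu)=\inf_{u\in K}\{F(u)+\langle\mu,G(u)\rangle\}\le\operatorname{val}(P).$$

Let $Z$ be the convex hull of $\{(F(u)-\operatorname{val}(P),G(u)):u\in K\}$. If $Z$ contained a pair $(c,g)$ with $c<0$ and $g<0$, Lemma 3.5 with $b=b_0$ would give a feasible control of cost less than $\operatorname{val}(P)$. So Lemma 4.3 yields $(\beta,\mu)\ne0$ with
$$\beta\,[F(u)-\operatorname{val}(P)]+\langle\mu,G(u)\rangle\ge0\qquad\text{for all }u\in K.$$
By (20), $\beta=1$, and hence $\mathcal D(\mu)\ge\operatorname{val}(P)$. Finally, (22) follows from (23). ∎

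## 6. Application and examples

### 6.1. A Fokker–Planck type model

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $V=H^1(\Omega)$ and $H=L^2(\Omega)$. Let $Q$ be a nonempty bounded set of triples formed by a matrix, a vector and a number, the matrices being uniformly elliptic. The set $Q$ may be finite. Let $U(t,a)=U$ be the set of measurable maps $v=(\sigma,\eta,\nu):\Omega\to Q$, with the $L^1(\Omega)$ distance, and define
$$\langle\mathcal A(v)y,w\rangle_V:=\int_\Omega\big(\sigma\nabla y\cdot\nabla w-y\,\eta\cdot\nabla w+\nu\,yw\big)\,dx.$$
The diffusion, the drift and the harvesting rate are all controlled. The continuity required in (H1) follows by dominated convergence.

With prescribed births, Theorem 5.1 applies to any cost satisfying (H2), provided (20) holds. For a model with renewal, take $f=0$, $y_0\ge0$, $y_1\equiv\zeta\ge0$ and
$$\mathcal C(t,a,v)w=(c(t,a),w)_H\,\zeta,$$
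with $c\ge0$ bounded and Borel. The weak maximum principle and the Neumann series of Proposition 3.4 give $y_u\ge0$, so $y_u(t,0)$ is a positive multiple of $\zeta$. Thus (S2) holds for the harvesting cost $\ell=-\int_\Omega\nu y\,dx$, $h_0=h_1=0$.

### 6.2. Limits of the results

In the following examples $V=H=\mathbb R$, $A=1$, $T=2$, $r=1$, $\xi_1=1$ and $U(t,a)=U$.

**Example 6.1 (Pontryagin's principle is strictly weaker).** Take $U=[0,8]$, $\mathcal A=v$, $f=0$, $\mathcal C=0$, $y_0=y_1=1$, $\ell=-v$, $h_0=h_1=(y-2)^2$ and $M_1=2$. The state constraint is never active, and
$$F(u)=\int_\Sigma\varphi\Big(\int_{I_s}u^s\,dt\Big)ds,\qquad\varphi(x):=-x+(2-e^{-x})^2\le4-x.$$
Since $\varphi'(0)=1$, the control $\bar u=0$ is a local solution in $L^\infty$. With $\beta=1$ and $\mu=0$ we find $p=-2$ and $\mathcal H(t,a,v)=v$. So (18) holds, with a unique minimizer, and so does the condition of [6]. However, $\varphi(8|I_s|)<1=\varphi(0)$ whenever $|I_s|>3/8$. Hence (17) fails, and $\bar u$ is not a local solution in $L^1$.

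If only constant controls are allowed, $\bar u$ is a local solution in $L^1$, although $F(8)\le-4<3=F(0)$. So Theorems 4.6 and 5.1 do not extend to arbitrary convex sets of controls.

**Example 6.2 (With renewal, local solutions need not be global).** Take $U=[0,1]$, $\mathcal A=0$, $f=0$, $y_0=y_1=1$, $\mathcal C=v\mathbf 1_{\{a>t\}}$, $\ell=vy\mathbf 1_{\{a>t\}}$, $h_0=0$, $h_1=-2(y-1)^2$ and $M_1=3$. The state constraint is never active, and (S2) holds except that $h_1$ is not linear. With $n(t):=\int_t^1u(t,a)\,da$, we have
$$F(u)=\int_0^1\big(n(t)-2n(t)^2\big)\,dt.$$
For $\bar u=0$ we have $0\le n\le d(u)$ a.e., so $\bar u$ is a local solution. But $F(1)=-1/6<0=F(0)$.

**Example 6.3 (The value need not be attained).** Take $U=[0,1]$, $\mathcal A=0$, $\mathcal C=0$, $f=v$, $y_0=y_1=0$, $h_0=h_1=0$, $M_1=1/4$ and
$$\ell=\mathbf 1_{\{t\ge1\}}\,\big[y(a-y)-y\big].$$
Slater's condition holds with $u^\circ=0$. Since $0\le y\le a$, every feasible control has cost at least $-1/4$. By Lemma 3.5, the mixtures of $u=1$ and $u=0$ with weights $\theta<1/2$ and $1-\theta$ are eventually feasible, and their costs tend to $-\theta/2$. Hence $\operatorname{val}(P)=-1/4$. Lebesgue measure on $[1,2]$ solves the dual problem, and every corresponding cohort problem has the solution $\omega=0$.

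Suppose that an optimal control exists. Then $y(a-y)=0$ a.e. for $t\ge1$. By continuity along cohorts, $y(t,a)=\chi(t-a)\,a$ for $t\geq1$, with $\chi$ taking values in $\{0,1\}$. The constraint must also be active on $[1,2]$, that is,
$$\int_{t-1}^t\chi(s)(t-s)\,ds=\tfrac14,\qquad t\in[1,2].$$
Differentiating gives $\chi(t-1)=\int_{t-1}^t\chi(s)\,ds$ a.e. Thus $\chi$ agrees a.e. on $(0,1)$ with a continuous function, and so it is constant there. At $t=1$ the integral above then equals $0$ or $1/2$, a contradiction.

## Appendix A. Standard parabolic case

Let $I=[t_0,t_1]$ with $0<t_1-t_0\le A$. We consider families $\mathcal A(t)\in L(V,V^*)$ such that $t\mapsto\mathcal A(t)x$ is measurable for each $x\in V$, and
$$\|\mathcal A(t)\|\le C_0,\qquad\langle\mathcal A(t)x,x\rangle_V\ge\alpha\|x\|_V^2-\lambda\|x\|_H^2.\tag{24}$$
The first result is Lions' theorem [14, Chapter 3]. The uniformity of the constant follows from the energy identity and Grönwall's lemma.

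**Proposition A.1.** *For $b\in H$ and $g\in L^2(I;V^*)$, there is a unique $z\in W(I)\subset C(I;H)$ with $\dot z+\mathcal Az=g$ and $z(t_0)=b$. It satisfies*
$$\|z\|_{C(I;H)}+\|z\|_{L^2(I;V)}+\|\dot z\|_{L^2(I;V^*)}\le C\big(\|b\|_H+\|g\|_{L^2(I;V^*)}\big),$$
*where $C$ depends only on $A$, $C_0$, $\alpha$ and $\lambda$.*

**Lemma A.2.** *Let the families $\mathcal A_n$ satisfy (24) with the same constants. Let $g\in L^2(I;V^*)$, and let $\vartheta_n\to0$ weakly-$*$ in $L^\infty(I)$, with $|\vartheta_n|\le1$. If $\dot z_n+\mathcal A_nz_n=\vartheta_ng$ and $z_n(t_0)=0$, then $z_n\to0$ in $C(I;H)$.*

*Proof.* Given $\varepsilon>0$, choose $\tilde g\in L^2(I;V)$ with $\|g-\tilde g\|_{L^2(I;V^*)}\le\varepsilon$. Set $\Theta_n(t):=\int_{t_0}^t\vartheta_n\tilde g$. The functions $\mathbf 1_{[t_0,t]}\tilde g$, $t\in I$, form a compact subset of $L^1(I;V)$. By (10), $\Theta_n\to0$ in $C(I;V)$. The function $z_n-\Theta_n$ solves the equation with operator $\mathcal A_n$, zero initial value and source $\vartheta_n(g-\tilde g)-\mathcal A_n\Theta_n$. Proposition A.1 gives $\limsup_n\|z_n\|_{C(I;H)}\le C\varepsilon$, and $\varepsilon$ is arbitrary. ∎
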